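# Sample Complexity In Markov Random Fields Without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov random fields are a standard way of making high-dimensional distributions learnable. The usual guarantees are exponential only in the clique size, but they rest on the Hammersley–Clifford theorem and hence on strict positivity. We ask what the conditional independence relations achieve on their own, and show that the governing parameter is then treewidth.

Consider $n$ variables with $q$ states on a graph of treewidth $k-1$. By a classical argument, $O(nq^k/\epsilon^2)$ samples suffice for total variation error $\epsilon$. We prove that $\Omega(q^{k/\operatorname{polylog}k}/\epsilon^2)$ samples are necessary on *every* graph, for every $q\ge4$. The exponent improves to $\Omega(k)$ for graphs excluding a fixed minor, for every $q\geq2$, and for bounded-degree graphs as $q\to\infty$. In particular, binary $L\times L$ images require $2^{\Theta(L)}$ samples, against $O(L^2)$ under positivity. Treewidth also determines, up to a logarithmic factor, the effective dimension for estimating Markov densities with Sobolev smoothness in $L^1$.

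## 1 Introduction

An undirected graphical model can be specified by a factorization over cliques or by conditional independence relations. The two agree for strictly positive distributions. They differ when some configurations are impossible, as happens under hard constraints or deterministic relations between variables. This paper determines the statistical price of that difference. Subsection 1.1 reviews earlier work, Subsection 1.2 lists our results, and Subsection 1.3 fixes notation.

| Graph | Alphabet | Lower bound | Upper bound | Lower bound in |
|---|---|---|---|---|
| $L\times L$ grid with diagonals | $q\ge2$ | $q^{L}$ | $L^2q^{L+2}$ | Theorem 4.1 |
| No $H$-minor | $q\ge2$ | $q^{c_Hk}$ | $nq^k$ | Corollary 4.2 |
| Arbitrary | $q\ge2$ | $q^{ck^{1/10}}$ | $nq^k$ | Corollary 4.2 |
| Maximum degree $\Delta$ | $q\to\infty$ | $q^{k/(\Delta+1)}$ | $nq^k$ | Theorem 5.1 |
| Arbitrary | $q\to\infty$ | $q^{ck/\log k}$ | $nq^k$ | Theorem 5.1 |
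| Arbitrary | $q\ge4$ | $q^{ck/\log^Ck}$ | $nq^k$ | Theorem 5.2 |

**Table 1: Summary.** Samples needed for constant accuracy without positivity, up to constant factors, where $k-1$ is the treewidth. In the rows with $q\to\infty$, the constant factor depends on the graph.

### 1.1 Background and Literature Review

We discuss guarantees with and without a factorization, and then what is known about zeros and about treewidth.

**Learning Under Factorization.** A strictly positive Markov distribution factorizes over the maximal cliques $K$ of its graph (Lauritzen, 1996). It therefore lies in an exponential family of dimension at most $\sum_Kq^{|K|}$, and a minimum-distance estimator learns it from $O(\sum_Kq^{|K|}/\epsilon^2)$ samples. Devroye et al. (2020) use this argument to obtain the minimax rates for Ising and Gaussian models. Nonparametric rates governed by the clique size are given by Vandermeulen et al. (2024b) under positivity, and by Kwon et al. (2025) under factorization.

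**Learning From Conditional Independence Alone.** Vandermeulen et al. (2024a) study which graph parameter controls estimation when only the Markov property is assumed. For Lipschitz densities they prove an upper bound in terms of *graph resilience*. For finite alphabets, triangulating the graph and learning a Bayesian network (Dasgupta, 1997) gives an upper bound exponential in the treewidth. The standard lower bound comes from a single clique. On an $L\times L$ grid, this leaves the exponent of $q$ anywhere between $2$ and $L+1$.

**Markov Fields With Zeros.** Moussouris (1974) found a Markov distribution that does not factorize. Matúš and Studený (1995) found one that is not even a limit of factorizing distributions; see also Geiger et al. (2006). Such examples exploit the fact that a deterministic variable is independent of everything, and so do we. Chandgotia and Meyerovitch (2016) construct stationary Markov fields on $\mathbb Z^2$ that are not Gibbs for any shift-invariant finite-range interaction.

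**Treewidth as an Obstruction.** Under complexity assumptions, large treewidth makes inference and constraint satisfaction hard on every class of graphs (Chandrasekaran et al., 2008; Marx, 2010). We share graph-theoretic tools with these works.

**Relationship to Existing Literature.** We know of no earlier sample complexity lower bound for Markov fields that grows with treewidth. Ours are unconditional and apply to each individual graph. They hold even if the learner knows both the graph and the support of the distribution.

### 1.2 Contribution and Paper Organization

Section 2 states the problem and recalls the upper bound. Our contributions follow in this order.

- **(C1)** *From codes to lower bounds* (Section 3). We characterize the sets on which every distribution is Markov. Large sets of this kind obstruct both learning and approximation by low-order interactions.
- **(C2)** *Grids are exponentially hard* (Section 4). For every alphabet, the exponent has the order of the treewidth on grids and on all graphs excluding a fixed minor.
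- **(C3)** *Treewidth is necessary on every graph* (Section 5). We obtain the exponent up to logarithmic factors for $q\geq4$, and up to a constant factor for bounded degree and large alphabets.
- **(C4)** *Smooth densities* (Section 6). Treewidth also governs nonparametric estimation over $L^1$-Sobolev balls.

Proofs that are only sketched in the main text are given in full in the appendix.

### 1.3 Notation

Throughout, $G=(V,E)$ is a graph with $n$ vertices, at least one edge, maximum degree $\Delta$ and treewidth $k-1$. Thus $k\ge2$. A vertex set $A$ is *connected* if the induced subgraph $G[A]$ is connected, and $\delta A$ is the set of edges leaving $A$. A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$.

A graph $H$ is a *minor* of $G$ if its vertices can be assigned disjoint connected *branch sets* in $G$ so that adjacent vertices receive sets joined by an edge. We write $[q]=\{1,\dots,q\}$. Total variation distance and Kullback–Leibler divergence are denoted by $\mathsf D_{\mathsf{TV}}$ and $\mathsf D_{\mathsf{KL}}$. The positive constants $c,C$ may change between occurrences and are absolute unless subscripted.

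## 2 Probabilistic Formulation

### 2.1 Problem Formulation

**Assumption 2.1 (Data Distribution).** The law $\mu$ of $X=(X_v)_{v\in V}$ is *Markov* with respect to $G$. That is, $X_A$ and $X_B$ are independent given $X_S$ whenever $A,B,S$ are disjoint and every path from $A$ to $B$ meets $S$. The learner knows $G$ and observes $N$ independent samples from $\mu$. ♦

This is the global Markov property. It implies the local and pairwise properties, so our lower bounds apply to those as well.

For $q\geq2$, let $N^\star(G,q,\epsilon)$ be the least $N$ for which some estimator $\hat\mu$ satisfies $\mathbb E\,\mathsf D_{\mathsf{TV}}(\mu,\hat\mu)\le\epsilon$ for every Markov $\mu$ on $[q]^V$. The estimator need not itself be Markov. We take $0<\epsilon<1/16$ throughout.

### 2.2 The Treewidth Upper Bound

The following bound is standard, and it is the benchmark for the rest of the paper.

**Proposition 2.2 (Treewidth Suffices).** $N^\star(G,q,\epsilon)\le nq^k/(2\epsilon^2)$.

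*Proof.* See Appendix A.1. ∎

## 3 General Lower Bounds

This section reduces the statistical problem to a combinatorial one.

**Definition 3.1 (Connected Code).** A set $\mathcal C\subseteq[q]^V$ is a *connected code* on $G$ if $\{v:x_v\ne y_v\}$ is connected for all distinct $x,y\in\mathcal C$. The largest size of such a code is denoted by $M(G,q)$. ♦

Varying a single coordinate shows that $M(G,q)\ge q$. The notion is related to storage codes (Mazumdar, 2015), in which each vertex is determined by its neighbours. Here the requirement concerns every separator.

**Theorem 3.2 (Code-to-Measure).** Every distribution supported on $\mathcal C$ is Markov if and only if $\mathcal C$ is a connected code. Consequently,
$$N^\star(G,q,\epsilon)\ge \frac{M(G,q)}{1536\,\epsilon^2}.$$

*Proof.* By enlarging $A$ and $B$, it suffices to check the Markov property for partitions $V=A\cup S\cup B$ with no edge between $A$ and $B$. Let $\mathcal C$ be connected, fix $x_S$, and consider the codewords extending it. Any two differ on a connected subset of $A\cup B$, so they agree on $A$ or on $B$.

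Suppose two of them are $(a,b)$ and $(a,b')$ with $b\ne b'$. A third codeword cannot agree on $B$ with both, so it equals $a$ on $A$. The same reasoning applies with $A$ and $B$ exchanged. Hence, given $X_S=x_S$, one of $X_A$ and $X_B$ is constant, and they are independent.

Conversely, suppose $x,y\in\mathcal C$ differ exactly on $A\cup B$, where $A$ and $B$ are nonempty, disjoint and nonadjacent. The uniform law on $\{x,y\}$ makes $X_A$ and $X_B$ dependent given the remaining coordinates.

The lower bound is the cost of learning an arbitrary law on $M(G,q)$ points. It follows from Lemma A.1 with $\eta=1$. ∎

Three operations let us move codes between graphs and alphabets. Let $G^{(2)}$ be the graph on $V\times\{1,2\}$ in which distinct vertices $(u,i)$ and $(v,j)$ are adjacent if $u=v$ or $uv\in E$.

**Lemma 3.3 (Operations on Codes).**

1. If $H$ is a minor of $G$, then $M(G,q)\ge M(H,q)$.
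2. $M(G,q^2)\ge M(G^{(2)},q)$.
3. If $G$ has a binary linear connected code of dimension $d$, then $M(G,2^b)\ge2^{bd}$ for every integer $b\ge1$.

*Proof.* (1) Copy each symbol across its branch set, and fix all other coordinates.

(2) Store the symbols of $(v,1)$ and $(v,2)$ together at $v$. Connected sets project to connected sets.

(3) Store $b$ codewords side by side. A difference set is then a union of supports of nonzero codewords, each of which is connected. Any two such supports intersect or are adjacent, since otherwise the sum of the two codewords would have disconnected support. So the union is connected. ∎

**Example 3.4 (Cycles).** Every code on a complete graph is connected, and every cycle has a triangle as a minor. A fixed cycle of length at least four therefore needs $\Theta(q^3/\epsilon^2)$ samples, while $O(q^2/\epsilon^2)$ suffice under positivity. ♦

Connected codes also limit what energy-based models can approximate. Call $\nu$ a *Gibbs law of order $r$* if $\log\nu$ is a sum of real functions, each of at most $r$ coordinates. These coordinates need not form cliques.

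**Proposition 3.5 (No Approximation by Low-Order Interactions).** Suppose $G$ has a binary linear connected code of dimension $d$. For every $r\geq1$ there is a binary Markov law $\mu$ such that every Gibbs law $\nu$ of order $r$ satisfies
$$\mathsf D_{\mathsf{KL}}(\mu\|\nu)\ge d\log2-r\log(n+1).$$

*Proof.* (Sketch; full details in Appendix A.2.) We impose parity constraints on the code that leave all marginals of order $r$ unchanged. A model of order $r$ has the same expected log-likelihood before and after. This last step is the argument used by Stuart and Wolf (2026) to separate pairwise models from a three-way interaction. ∎

## 4 Learning on Grids and Minor-Free Graphs

We begin with the two usual graphs for images. Let $\Gamma_L$ be the $L\times L$ nearest-neighbour grid, and let $\Gamma_L^+$ also contain the diagonals of its unit squares.

**Theorem 4.1 (Grids).** For all $L,q\ge2$, we have $M(\Gamma_L^+,q)\ge q^L$ and $M(\Gamma_L,q)\ge q^{\lfloor L/2\rfloor}$. Hence
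$$cq^{L}\le\epsilon^2N^\star(\Gamma_L^+,q,\epsilon)\le L^2q^{L+2},\qquad cq^{\lfloor L/2\rfloor}\le\epsilon^2N^\star(\Gamma_L,q,\epsilon)\le L^2q^{L+1}.$$

*Proof.* (Sketch; full details in Appendix A.3.) On a triangular lattice, require the symbols of each upward triangle to sum to zero modulo $q$. Each component of the support of a codeword must then reach all three sides. By planarity there is at most one such component. ∎

This constraint is the three-dot rule of Ledrappier (1978). Colin de Verdière (1998) used its real version to construct planar graphs with large eigenvalue multiplicity.

For $q=2$ the codes are linear, so Proposition 3.5 applies. Some binary Markov field on the grid is therefore at divergence $\Omega(L)$ from every Gibbs law of order at most $cL/\log L$.

**Corollary 4.2 (Excluded Minors).** Let $q\ge2$. If $G$ has no $H$-minor, then $M(G,q)\ge q^{c_Hk}$. For arbitrary $G$, we have $M(G,q)\ge q^{ck^{1/10}}$.

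*Proof.* If $G$ has no $H$-minor, it has a $\Gamma_L$-minor with $L\ge c_Hk$ (Demaine and Hajiaghayi, 2008). Every $G$ has one with $L\ge ck^{1/9}/\log^Ck$ (Chuzhoy and Tan, 2021). Theorem 4.1 and Lemma 3.3(1) give $M(G,q)\ge q^{\max\{1,\lfloor L/2\rfloor\}}\geq q^{L/3}$. ∎

## 5 Learning on Arbitrary Graphs

Grid minors lose a polynomial factor in general, because an $n$-vertex graph has no grid minor of side larger than $\sqrt n$. We now avoid this loss. For a sufficiently small absolute constant $c_0>0$, define
$$\kappa(G):=\max\Big\{\frac{k}{\Delta+1},\ \frac{c_0k}{\log k}\Big\}.$$

**Theorem 5.1 (Large Alphabets).** For every $G$ there is $c_G>0$ such that $M(G,q)\ge c_Gq^{\kappa(G)}$ for all $q\ge2$. Consequently, for fixed $G$ and $\epsilon$,
$$\kappa(G)\le\liminf_{q\to\infty}\frac{\log N^\star(G,q,\epsilon)}{\log q}\le\limsup_{q\to\infty}\frac{\log N^\star(G,q,\epsilon)}{\log q}\le k.$$

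*Proof.* (Sketch; full details in Appendix A.4.) Put two unknowns on each edge and $\deg v$ generic linear equations at each vertex $v$, so that the system is square. Delete one equation at each vertex of a highly connected set $W$ of size $k$. This creates $k$ degrees of freedom. Hall's theorem shows that each component of the support of a nonzero solution contains more than half of $W$, so there is only one component. For unbounded degree, a multicommodity flow prescribes the number of unknowns on each edge. ∎

This construction needs a large field. The next one works with four symbols.

**Theorem 5.2 (Fixed Alphabets).** For every $G$ and every $q\ge4$, we have $M(G,q)\ge q^{ck/\log^Ck}$. Hence
$$\frac{q^{ck/\log^Ck}}{1536\,\epsilon^2}\le N^\star(G,q,\epsilon)\le\frac{nq^k}{2\epsilon^2}.$$
Moreover, there are arbitrarily large graphs of bounded degree with $M(G,2)\ge2^{n/2}$.

*Proof.* (Sketch; full details in Appendix A.5.) A low-density parity-check code becomes a connected code once an expander is added to its constraint graph. A sparse graph of this kind, of size $k/\operatorname{polylog}k$, is a minor of $G^{(2)}$. Lemma 3.3 transfers the code to $G$. ∎

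**Corollary 5.3 (Learnability Dichotomies).** Fix $\epsilon$ and a class $\mathcal G$ of graphs.

1. There is an exponent $a$ with $N^\star(G,q,\epsilon)\le C_Gq^a$ for all $G\in\mathcal G$ and all $q$ if and only if $\mathcal G$ has bounded treewidth.
2. Suppose that $\mathcal G$ excludes a minor and that $q\ge2$ is fixed. Then $N^\star$ is polynomially bounded in $n$ on $\mathcal G$ if and only if $k=O(\log n)$ on $\mathcal G$.

*Proof.* Proposition 2.2 gives sufficiency. Necessity follows from Theorem 3.2, combined with Theorem 5.1 for the first statement and Corollary 4.2 for the second. ∎

## 6 Learning Smooth Densities

The same codes apply to continuous variables. For an integer $\beta\ge1$, let $\mathcal F(G,\beta,R)$ be the set of Markov densities $p$ on $\mathbb R^V$ that are supported in $[0,1]^V$ and satisfy $\sum_{|\alpha|\le\beta}\|\partial^\alpha p\|_{L^1}\le R$.

**Theorem 6.1 (Sobolev Rates).** Let $G$ be connected and $R\ge R_0(n,\beta)$. With constants depending on $G$, $\beta$ and $R$,
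$$N^{-\beta/(\beta+\kappa(G))}\ \lesssim\ \inf_{\hat p}\sup_{p\in\mathcal F(G,\beta,R)}\mathbb E\|\hat p-p\|_{L^1}\ \lesssim\ N^{-\beta/(2\beta+k)}.$$

*Proof.* (Sketch; full details in Appendix A.6.) The upper bound combines kernel estimates of marginals of dimension at most $k$. For the lower bound, each symbol becomes a bump of width $1/(2q)$, and the code receives total mass $q^{-\beta}$. ∎

If rates are written as $N^{-\beta/(2\beta+d)}$, the effective dimension $d$ lies between $\kappa(G)-\beta$ and $k$. For fixed $\beta$ and large $L$, it has order $L$ on the $L\times L$ grid. The densities in the lower bound are smooth but not uniformly bounded, so the theorem makes no claim about Lipschitz classes.

## 7 Conclusion and Future Work

The familiar clique-size guarantees for Markov random fields depend on factorization. Under conditional independence alone, the sample complexity is exponential in the treewidth. For $q\ge4$, the estimator obtained by triangulating the graph has the optimal exponent up to logarithmic factors, on every graph.

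Two gaps remain. First, we do not know whether the factor $\log k$ in Theorem 5.1 is necessary for graphs of unbounded degree. Second, for $q\in\{2,3\}$ on arbitrary graphs, our lower bound on the exponent is only a fixed power of the treewidth.

## Appendix A. Technical Lemmas and Proofs

The first two subsections contain the statistical arguments for Sections 2 and 3. The next three construct the codes, and the last treats smooth densities.

### A.1 Proof of Proposition 2.2

The graph $G$ has a chordal supergraph with clique number $k$. Order its vertices so that the earlier neighbours $\pi(v)$ of each $v$ form a clique. Then $|\pi(v)|\le k-1$.

The set $\pi(v)$ separates $v$ from the other earlier vertices. Otherwise, take a shortest path in the supergraph from $v$ to such a vertex that avoids $\pi(v)$. Its latest vertex is interior, so its two neighbours on the path are adjacent, which gives a shorter path. The Markov property therefore yields
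$$\mu(x)=\prod_v\mu(x_v\mid x_{\pi(v)}).\tag{Fact}$$

Estimate each conditional by the add-one rule. We use twice the inequality $\mathbb E[1/(1+Z)]\le1/((m+1)t)$ for $Z\sim\mathrm{Bin}(m,t)$. First, the add-one estimate $\hat p$ from $m$ samples of a law $p$ on $[q]$ satisfies, by Jensen's inequality,
$$\mathbb E\,\mathsf D_{\mathsf{KL}}(p\|\hat p)\le\log\sum_a\mathbb E\frac{p_a^2}{\hat p_a}\le\log\frac{m+q}{m+1}\le\frac{q}{m+1}.$$
Second, a parent configuration of probability $t>0$ is observed $Z\sim\mathrm{Bin}(N,t)$ times. Its contribution to the chain rule is at most $tq\,\mathbb E[1/(1+Z)]\le q/(N+1)$.

Summing over vertices and configurations gives $\mathbb E\,\mathsf D_{\mathsf{KL}}(\mu\|\hat\mu)\le nq^k/(N+1)$. Pinsker's and Jensen's inequalities finish the proof. ∎

### A.2 General Lower Bounds

The following lemma is a standard application of Assouad's method.

**Lemma A.1 (Learning Mixture Weights).** Let $\nu_0,\dots,\nu_M$ be mutually singular probability measures, with $M\ge2$, and let $\eta\in(0,1]$. Consider the mixtures that give weight $1-\eta$ to $\nu_0$, which may be omitted if $\eta=1$. Their minimax total variation risk from $N$ samples is at least
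$$\frac{\eta}{16}\min\Big\{1,\sqrt{\frac{M}{6N\eta}}\Big\}.$$

*Proof.* Set $K=\lfloor M/2\rfloor\ge M/3$ and $\gamma=\min\{1/2,\sqrt{K/(8N\eta)}\}$. For $\sigma\in\{\pm1\}^K$, let $\mu_\sigma$ give weights $\eta(1+\gamma\sigma_j)/(2K)$ and $\eta(1-\gamma\sigma_j)/(2K)$ to $\nu_{2j-1}$ and $\nu_{2j}$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathsf D_{\mathsf{KL}}(\mu_\sigma\|\mu_{\sigma'})=\frac{\eta\gamma}{K}\log\frac{1+\gamma}{1-\gamma}\le\frac{4\eta\gamma^2}{K}.$$
By Pinsker's inequality, the corresponding $N$-sample laws are within total variation $1/2$. So, for uniform $\sigma$, any guess of $\sigma_j$ is wrong with probability at least $1/4$.

Fix disjoint sets carrying the measures $\nu_i$. Given an estimator, guess $\sigma_j$ by comparing the masses it assigns to the sets for $\nu_{2j-1}$ and $\nu_{2j}$. Each wrong guess contributes at least $\eta\gamma/(2K)$ to its total variation error. The risk is therefore at least $\eta\gamma/8$. ∎

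*Proof of Proposition 3.5.* Let $\mathcal C$ be the code and $\mathcal C^*$ its space of linear functionals. Let $B\subseteq\mathcal C^*$ consist of the sums of at most $r$ coordinates. Then $0\in B$ and $|B|\le(n+1)^r$.

Choose a maximal subspace $D\subseteq\mathcal C^*$ with $D\cap B=\{0\}$. By maximality, every coset of $D$ meets $B$, so $|D|\ge2^d/(n+1)^r$.

Let $\rho$ be uniform on $\mathcal C$, and let $\mu$ be uniform on the subcode annihilated by $D$. Theorem 3.2 shows that $\mu$ is Markov. For $\varphi\in B$, the character $(-1)^\varphi$ has mean $\mathbf 1[\varphi=0]$ under both laws. Hence $\mu$ and $\rho$ have the same marginals of order $r$. For every Gibbs law $\nu$ of order $r$, it follows that
$$\mathbb E_\mu[-\log\nu]=\mathbb E_\rho[-\log\nu]\ge\log|\mathcal C|.$$
The entropy of $\mu$ is $\log(|\mathcal C|/|D|)$. Subtracting it gives $\mathsf D_{\mathsf{KL}}(\mu\|\nu)\ge\log|D|$. ∎

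### A.3 Proof of Theorem 4.1

Let $T_L$ be the graph on $\{w\in\mathbb Z_{\ge0}^3:w_1+w_2+w_3=L-1\}$ in which two points are adjacent if they differ by $e_i-e_j$ for some $i\neq j$. This is a triangle subdivided into small triangles, and its $i$-th side is $\{w:w_i=0\}$. Let $\mathcal C$ be the group of functions $x:T_L\to\mathbb Z_q$ such that
$$x(u+e_1)+x(u+e_2)+x(u+e_3)=0$$
for all $u\in\mathbb Z_{\ge0}^3$ with $u_1+u_2+u_3=L-2$.

*(1) Each side determines the codeword.* Fix $i$. The equations correspond bijectively to the points $w$ with $w_i\ge1$, through $u=w-e_i$. Each equation expresses $x(w)$ in terms of two points whose $i$-th coordinate is $w_i-1$. Restriction to side $i$ is therefore a bijection $\mathcal C\to\mathbb Z_q^L$. In particular, $|\mathcal C|=q^L$, and the support of a nonzero codeword meets all three sides.

*(2) Components are codewords.* The three points in an equation are pairwise adjacent. Those lying in the support of $x\in\mathcal C$ thus belong to a single component of that support. Setting $x$ to zero outside one component therefore gives another codeword. By step (1), every component meets all three sides.

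*(3) There is only one component.* Outside the triangle, add three vertices, each joined to all points of one side. Add a fourth vertex joined to these three. The resulting graph is planar. Two components and the fourth vertex would each be adjacent to all three side vertices, giving a $K_{3,3}$-minor. Hence nonzero codewords have connected support. Since $\mathcal C$ is a group, it is a connected code.

*(4) Embedding in grids.* The map $w\mapsto(w_1,w_2)$ makes $T_L$ a subgraph of $\Gamma_L^+$.

For $\Gamma_L$, put $\ell=\lfloor L/2\rfloor$ and index rows and columns from zero. Assign to $w\in T_\ell$ the two cells in row $w_2$ and columns $2w_1+w_2$ and $2w_1+w_2+1$. These dominoes are disjoint and lie in the grid. Adjacent points in the same row receive consecutive dominoes, and adjacent points in consecutive rows receive dominoes sharing a column. So $T_\ell$ is a minor of $\Gamma_L$.

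Lemma 3.3(1) and Theorem 3.2 give the lower bounds. Listing the vertices row by row shows that $\Gamma_L$ and $\Gamma_L^+$ have treewidth at most $L$ and $L+1$. Proposition 2.2 gives the upper bounds. ∎

### A.4 Proof of Theorem 5.1

The main step uses codes with symbols on edges and constraints at vertices, as in Tanner (1981). The weight of a set means the sum of the weights of its elements.

**Lemma A.2 (Generic Edge Codes).** Let $(a_e)_{e\in E}$ and $(s_v)_{v\in V}$ be nonnegative integers, and put $d_v=\sum_{e\ni v}a_e$. Call $A\subseteq V$ *light* if $s(A)\le s(V)/2$. Suppose that $s(V)>0$, that all singletons are light, and that
$$a(\delta A)\ge s(A)\quad\text{for every light }A.\tag{Cut}$$
Let $D=\max_v(d_v+s_v)$. Then $M(G,2^{bD})\ge2^{bs(V)}$ for all sufficiently large integers $b$.

*Proof.* *(1) The linear system.* Let $\mathbb F$ be the field with $2^b$ elements. Give each edge an unknown $y_e\in\mathbb F^{2a_e}$, and put $x_v=(y_e)_{e\ni v}\in\mathbb F^{2d_v}$. Applying (Cut) to singletons gives $s_v\le d_v$. At each vertex impose $H_vx_v=0$, where $H_v$ has $d_v-s_v$ rows.

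Let $H$ be the matrix of the whole system. It has $d(V)$ columns and $d(V)-s(V)$ rows, so its kernel has dimension at least $s(V)$.

*(2) Generic coefficients.* We choose the matrices so that:

- (i) every $H_v$ has full row rank;
- (ii) for every light $A$, the columns of $H$ belonging to edges inside $A$ are linearly independent.

First regard the entries of all the $H_v$ as distinct indeterminates. Fix a light $A$, and let $J$ be any subset of the columns in (ii). Let $A'\subseteq A$ be the set of endpoints of the corresponding edges. Since $A'$ is light,
$$|J|\le d(A')-a(\delta A')\le d(A')-s(A').$$
The right side counts the rows at vertices of $A'$. Each of these rows has an indeterminate entry in a column of $J$.

By Hall's theorem, the columns in (ii) can be matched to distinct rows along indeterminate entries. The determinant on these rows and columns is a nonzero polynomial over $\mathbb F_2$, because different matchings give different monomials. Condition (i) likewise follows from the nonvanishing of one nonzero polynomial per vertex.

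The product of these finitely many polynomials is nonzero and does not depend on $b$. It takes a nonzero value over $\mathbb F$ once $2^b$ exceeds its degree. Fix such coefficients.

*(3) The code.* Let $\mathcal C=\{(x_v)_{v\in V}:y\in\ker H\}$. The map $y\mapsto x$ is linear and injective, so $|\mathcal C|\ge2^{bs(V)}$. By (i), the symbol $x_v$ lies in a space of dimension $d_v+s_v\le D$. An alphabet of size $2^{bD}$ therefore suffices.

*(4) Connectivity.* Let $0\ne y\in\ker H$. The support $U$ of $x$ is the set of endpoints of edges with $y_e\ne0$. Let $A$ be a component of $G[U]$, and set $y$ to zero on all edges not inside $A$. This leaves $x_v$ unchanged for $v\in A$ and makes it zero elsewhere. The result is thus a nonzero element of $\ker H$.

By (ii), $A$ is not light. Two disjoint sets cannot each carry more than half of $s(V)$, so $U$ has only one component. ∎

Taking $b=\lfloor(\log_2q)/D\rfloor$ gives $M(G,q)\ge2^{-s(V)}q^{s(V)/D}$ for large $q$. Smaller $q$ are absorbed in the constant $c_G$. It remains to find weights with large $s(V)/D$, for which we use a well-known consequence of treewidth duality.

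**Lemma A.3 (Well-Linked Set).** There is a set $W$ of $k$ vertices such that every separation $(A,B)$ satisfies $|A\cap B|\ge\min\{|A\cap W|,|B\cap W|\}$.

*Proof.* By Seymour and Thomas (1993), $G$ has a family of connected sets, any two of which intersect or are adjacent, whose smallest hitting set $W$ has size $k$. The members that miss $A\cap B$ lie either all in $B\setminus A$ or all in $A\setminus B$. In the first case, $(A\cap B)\cup(W\setminus A)$ is a hitting set, so $|A\cap B|\ge|A\cap W|$. The second case is symmetric. ∎

*Proof of Theorem 5.1.* *(1) The degree bound.* Take $a_e=1$ and $s=\mathbf 1_W$. Singletons are light because $k\geq2$. For a light set $A$, let $S$ consist of its vertices that have a neighbour outside $A$. Lemma A.3, applied to $(A,S\cup(V\setminus A))$, gives
$$|\delta A|\ge|S|\ge\min\{|A\cap W|,|W\setminus A|\}=s(A).$$
So (Cut) holds, and $s(V)/D\ge k/(\Delta+1)$.

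*(2) The logarithmic bound.* We use the following flow-cut theorem (Feige et al., 2008; see Marx, 2010, for this formulation).

> Let $|W|=k\geq2$, and suppose $|A\cap B|\ge\alpha|A\cap W||B\cap W|$ for every separation $(A,B)$. Then one can simultaneously send $\gamma\ge c\alpha/\log k$ units of flow between every pair of distinct vertices of $W$, with total flow at most one through each vertex.

Lemma A.3 permits $\alpha=1/k$. The flow solves a rational linear program, so we may take both it and $\gamma$ rational. Let $f_e$ be the total flow through $e$. Then $\sum_{e\ni v}f_e\le2$ for every $v$.

Choose a positive integer $K$ that makes $a_e=Kf_e$ and $s=(K\gamma k/2)\mathbf 1_W$ integral. For light $A$,
$$a(\delta A)\ge K\gamma|A\cap W||W\setminus A|\ge s(A).$$
Moreover, $D\le2\max_vd_v\le4K$. Hence $s(V)/D\ge\gamma k^2/8\ge c_0k/\log k$.

The statement about $N^\star$ follows from Theorem 3.2 and Proposition 2.2. ∎

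### A.5 Proof of Theorem 5.2

**Lemma A.4 (Sparse Graphs With Large Codes).** For every sufficiently large multiple $m$ of $6$, there is a graph $H_m$ with $m$ vertices and degree at most $C$ that has a binary linear connected code of dimension at least $m/2$.

*Proof.* Gallager (1963) provides a binary code of length $m$ and minimum distance at least $\theta m$, where $\theta>0$ is absolute. It is defined by $m/2$ parity checks of weight six, with each coordinate in three checks. Join two coordinates if they share a check.

Add the edges of a $d$-regular graph whose nontrivial eigenvalues have absolute value below $\theta d$. Such a graph exists for a large even constant $d$ and all large $m$ (Friedman, 2008). By the expander mixing lemma, any two disjoint sets of size at least $\theta m$ are now adjacent.

Each check is a clique, so each component of the support of a codeword is itself the support of a codeword. Every component thus has at least $\theta m$ vertices. Two components would be adjacent, which is impossible. ∎

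The next lemma combines known results. Its expander embedding follows Chekuri and Chuzhoy (2015) and Hatzel et al. (2022).

**Lemma A.5 (Minors of the Doubled Graph).** For large $k$, every graph with at most $ck/\log^Ck$ vertices and edges is a minor of $G^{(2)}$.

*Proof.* A graph on $w$ vertices has *expansion* at least $\alpha$ if $|\delta A|\ge\alpha|A|$ whenever $|A|\le w/2$. We use three results.

- **(F1)** If $w,\ell\geq3$ and $k\ge Cw(\ell\log k)^C$, then $G$ contains disjoint paths $P_1,\dots,P_w$, disjoint vertex sets $S_1,\dots,S_\ell$, and sets $A_i\subseteq S_i$ of size $w$, with two properties. Each path contains exactly one vertex of each $A_i$. The halves of any bisection of $A_i$ are joined by $w/2$ vertex-disjoint paths in $G[S_i]$. These are properties of the strong path-of-sets system of Chekuri and Chuzhoy (2016).
- **(F2)** Let $w$ be even. Fix any rule that, in each round, answers a bisection of $[w]$ with a perfect matching across it. Some sequence of at most $C\log^2w$ bisections produces matchings whose union, as a multigraph, has expansion at least $1/2$ (Khandekar et al., 2009).
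- **(F3)** A graph with $w$ vertices, degree at most $d$ and expansion at least $\alpha\in(0,1)$ contains as a minor every graph with at most $(\alpha/d)^Cw/(C\log w)$ vertices and edges (Chuzhoy and Nimavat, 2019).

Apply (F1) with $\ell=\lceil C\log^2k\rceil$, large enough for (F2), and with $w$ the largest admissible even integer. In round $i$, identify $[w]$ with $A_i$ through the paths $P_j$. Answer a bisection with the matching defined by disjoint paths in $G[S_i]$. By (F2), we obtain a multigraph whose underlying simple graph $F$ has degree at most $\ell$ and expansion at least $1/(2\ell)$.

Place the paths $P_j$ in $V\times\{1\}$ and the matching paths in $V\times\{2\}$. The matching paths are pairwise disjoint, because different rounds use different sets $S_i$. Attach each of them to the path $P_j$ at one of its ends. This gives branch sets for $F$ in $G^{(2)}$. Applying (F3) to $F$ proves the lemma. ∎

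*Proof of Theorem 5.2.* Bounded $k$ is covered by $M(G,q)\ge q$. For large $k$, Lemma A.5 makes $H_m$ a minor of $G^{(2)}$ for some $m\ge ck/\log^Ck$. Put $b=\lfloor\log_4q\rfloor$, which is at least $\frac14\log_2q$ because $q\geq4$. Lemmas 3.3 and A.4 give
$$M(G,q)\ge M(G^{(2)},2^b)\ge M(H_m,2^b)\ge2^{bm/2}\ge q^{m/8}.$$
Theorem 3.2 and Proposition 2.2 give the bounds on $N^\star$. The last assertion is Lemma A.4. ∎

### A.6 Proof of Theorem 6.1

*(1) Upper bound.* The factorization (Fact) also holds for densities. Let $p_v$ be the marginal density on $\{v\}\cup\pi(v)$. It has dimension at most $k$ and, by Fubini's theorem, Sobolev norm at most $R$.

Estimate $p_v$ using a bounded, compactly supported kernel of order $\beta$ and bandwidth $h\le1$. Taylor's formula bounds the $L^1$ bias by $O(h^\beta)$. The Cauchy–Schwarz inequality on the bounded support bounds the expected stochastic error by $O((Nh^k)^{-1/2})$. Taking the positive part and normalizing at most doubles the error. Call the resulting density $\hat p_v$.

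Set $\hat p(x)=\prod_v\hat p_v(x_v\mid x_{\pi(v)})$, using the uniform density wherever a conditional is undefined. Replacing one factor at a time gives
$$\|\hat p-p\|_{L^1}\le\sum_v\int p(x_{\pi(v)})\,\big|\hat p_v(x_v\mid x_{\pi(v)})-p(x_v\mid x_{\pi(v)})\big|\,dx_v\,dx_{\pi(v)}\le2\sum_v\|\hat p_v-p_v\|_{L^1}.$$
The choice $h=N^{-1/(2\beta+k)}$ proves the bound.

*(2) Lower bound.* Let $q\geq2$, and fix a smooth density $\phi$ with compact support in $(0,1)$. Define
$$\phi_0(t)=2\phi(2t),\qquad\phi_a(t)=2q\,\phi(2qt-q-a+1)\quad(a\in[q]).$$
These densities have disjoint supports in $[0,1]$. For a word $y$, put $\Phi_y(x)=\prod_v\phi_{y_v}(x_v)$.

Write $\kappa=\kappa(G)$, and take a connected code $\mathcal C\subseteq[q]^V$ of size $M=M(G,q)\ge c_Gq^\kappa$. The all-zero word differs from every codeword on all of $V$. Since $G$ is connected, $\mathcal C\cup\{0\}$ is again a connected code.

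Let $Y$ have any law on this code with $\mathbb P(Y\ne0)=\eta:=q^{-\beta}$, and let $X$ have conditional density $\Phi_Y$. Each $X_v$ can be written as an injective function of $(Y_v,U_v)$, where the $U_v$ are independent with density $\phi$ and independent of $Y$. The vector $Y$ is Markov by Theorem 3.2, so $X$ is Markov too.

For $y\in\mathcal C$, we have $\|\partial^\alpha\Phi_y\|_{L^1}=q^{|\alpha|}\|\partial^\alpha\Phi_0\|_{L^1}$. The density of $X$ therefore has Sobolev norm at most
$$(1+\eta q^\beta)\sum_{|\alpha|\le\beta}\|\partial^\alpha\Phi_0\|_{L^1}=2\sum_{|\alpha|\le\beta}\|\partial^\alpha\Phi_0\|_{L^1}=:R_0.$$

Finally, take $q=\lceil2N^{1/(\beta+\kappa)}\rceil$. Then $N\eta\le q^\kappa\le M/c_G$. Lemma A.1 bounds the minimax risk below by a constant multiple of $\eta$, which has order $N^{-\beta/(\beta+\kappa)}$. ∎
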